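# When Do Finite-Difference Iterations Have a Limit? A Sharp Threshold and Arbitrary Dynamics Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent with a difference gradient of fixed increment is known to approach a neighborhood of the minimizer. We determine when it has a limit. Consider $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient, and put $\rho=(L-\mu)/(L+\mu)$. If $n\rho^2<2$, the forward-difference iteration with small nonsummable steps converges for every function, increment and starting point. For even $n$, this fails as soon as $n\rho^2>2$. If $\lfloor n/d\rfloor\rho^2>1$, the difference gradient can reproduce locally any smooth vector field in $d$ dimensions. No fixed consistent formula guarantees convergence unless its number of points is exponential in $n\rho^2$. When $n\rho^2$ is large, a single function makes the forward-difference iteration fail for every increment, from almost every start. A related failure occurs for the finite-difference Levenberg-Marquardt method on rank-deficient polynomial problems.

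## 1. Introduction.

We consider two problems in which derivatives are often unavailable.

(A) Minimize $f\colon R^n\to R$.

(B) Minimize $\|F(x)\|$, where $F\colon R^n\to R^m$.

A common approach is to take an iteration

$$x_{k+1}=x_k-t_kG(x_k),\qquad t_k>0,\quad \sum_k t_k=\infty, \tag{1.1}$$

and build $G$ from difference quotients. For (A), the usual choices are the forward and central difference gradients,

$$\Delta f(x,h)_i=\frac{f(x+he_i)-f(x)}{h},\qquad \Delta^0f(x,h)_i=\frac{f(x+he_i)-f(x-he_i)}{2h}.$$

Cancellation prevents $h$ from tending to zero, so it is natural to hold $h>0$ fixed. Norms are Euclidean, and $n\ge2$ throughout.

Boggs and Dennis [4] studied this situation through the continuous analogue

$$x'(s)=-G(x(s)). \tag{1.2}$$

They set out to bound the distance from the minimizer $x^*$ to the limit of the iterates, and they obtained a bound on $\limsup\|x_k-x^*\|$. Later work gives estimates of the gradient error and guarantees of reaching a neighborhood [1], [2], [3], and bounds the limit set of a general biased gradient method [13]. These estimates do not say whether the limit exists, or whether the stopping test $\|G(x_k)\|\le\epsilon$ is ever met for small $\epsilon$. Those are the questions treated here.

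Let $\mathcal F(\mu,L)$, $0<\mu<L$, denote the $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient. Put

$$\kappa=L/\mu,\qquad c=(L+\mu)/2,\qquad r=(L-\mu)/2,\qquad \rho=r/c .$$

Our results are as follows.

1. *A sharp threshold* (Theorem 6.1). With forward differences and small steps, (1.1) always converges if $n\rho^2<2$. For even $n$ it can fail on an open set of starting points if $n\rho^2>2$. Thus, for even $n\ge4$, the critical condition number is
$$\kappa=\frac{\sqrt n+\sqrt2}{\sqrt n-\sqrt2},$$
which is about $1.33$ when $n=100$. For central differences the critical value of $n\rho^2$ tends to $4$.

2. *Arbitrary dynamics* (Theorems 5.1 and 6.2). If $\lfloor n/d\rfloor\rho^2>1$, every smooth vector field on a $d$-dimensional ball occurs exactly, after scaling, in a forward-difference gradient. Other fixed formulas have the same defect. To guarantee convergence they need at least $2^{-1/2}\exp(\rho^2\lfloor n/2\rfloor/4)$ points.

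3. *Small increments* (Theorems 5.2 and 6.3). If $n\rho^2$ exceeds an absolute constant, there is one $f\in\mathcal F(\mu,L)$ for which the forward-difference iteration with small steps has no limit, for every $h$ and almost every $x_0$. This $f$ is not twice differentiable at $x^*$. If $f$ has an $M$-Lipschitz Hessian, then $h<2\sqrt2\,\mu/(M\sqrt n)$ ensures a limit. For large $n$ and $\kappa\ge3$, this bound is sharp up to a constant factor.

4. *Consequences* (Theorems 6.4 and 6.5). For any $p$ and $\rho$, in high enough dimension, every deterministic method needs at least a constant times $\epsilon^{-p}$ evaluations to meet the forward-difference stopping test. For (B), the finite-difference Levenberg-Marquardt iterates can circulate forever along the solution set of a polynomial problem of constant rank, however small $h$ is.

The case $n\rho^2=2$ is left open, as is the interval $2/n\le\rho^2\le2/(n-1)$ for odd $n$. We do not treat stencils that change with $k$, or line searches that produce summable steps.

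Our approach begins with the observation that, below the threshold, the flow of (1.2) contracts areas. Smith [12] and Li and Muldowney [9] used Pugh's closing lemma to show that bounded trajectories of such flows converge. That argument supplies neither a step length nor a rate. We instead construct a Liapunov function whose gradient makes a uniformly acute angle with $G$, and this carries over to (1.1).

Above the threshold, we place the dynamics in a subspace nearly orthogonal to all differences of stencil points. Nearly orthogonal directions are a familiar device in lower bounds for noisy evaluations [10]. The form of our conclusion recalls Smale's theorem on competing species [11].

Section 2 collects estimates for difference rules. Sections 3 and 4 give the convergence theory, Section 5 gives the constructions, and Section 6 applies both.

## 2. Consistent Difference Rules.

*Definition 2.1.* A *consistent difference rule* consists of distinct points $y_1,\dots,y_N\in R^n$ and a map $\Gamma\colon R^N\to R^n$ such that

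$$\Gamma\big((a_j+\alpha+v\cdot y_j)_j\big)=\Gamma(a)+v\qquad(a\in R^N,\ \alpha\in R,\ v\in R^n). \tag{2.1}$$

Its difference gradient is $G_f(x)=\Gamma\big((f(x+y_j))_j\big)$.

Every linear formula that is exact on affine functions qualifies. Examples are forward, central and higher-order differences, simplex gradients, and formulas based on spherical 2-designs [5].

We use the standard fact that $f\in\mathcal F(\mu,L)$ if and only if $\psi=f-\frac c2\|x\|^2$ has an $r$-Lipschitz gradient.

**LEMMA 2.2.** *Let $f\in\mathcal F(\mu,L)$, and let $G$ be $\Delta f(\cdot,h)$ or $\Delta^0f(\cdot,h)$. Then $G$ is $C^1$ and $\|G'\|\le c+r\sqrt n$. For every orthogonal projector $P$ of rank two, $\operatorname{tr}(PG'(x))\ge\gamma$, where one may take*

(i) *$\gamma=2c-r\sqrt{2n}$ for forward differences;*

(ii) *$\gamma=2c-r\sqrt{n+2}$ for central differences;*

(iii) *$\gamma=2\mu-Mh\sqrt{n/2}$ for either rule, if $f''$ is $M$-Lipschitz.*

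*Proof.* The map $G$ is $C^1$ because $f$ is. Row $i$ of $G'(x)$ is $ce_i+a_i$, where $a_i$ is the corresponding difference quotient of $\nabla\psi$. Since $\|a_i\|\le r$, the norm bound follows. If $P$ has rank $d$, then $\sum\|Pe_i\|^2=d$, and so

$$\operatorname{tr}(PG')=cd+\sum_i Pa_i\cdot Pe_i\ge cd-\Big(d\sum_i\|Pa_i\|^2\Big)^{1/2}\ge cd-r\sqrt{nd}. \tag{2.2}$$

Taking $d=2$ proves (i). For (iii), argue in the same way with $f''(x)$ in place of $cI$. Each row of $G'(x)-f''(x)$ has norm at most $Mh/2$.

For (ii), let $i\ne j$. The four gradients in $a_i\pm a_j$ can be grouped into two differences between points at distance $\sqrt2h$. Hence $\|a_i\pm a_j\|\le\sqrt2r$.

The vectors $b_i=Pa_i/r$ lie in a plane. Call $b_i$ long if $\beta_i=\|b_i\|^2-\frac12$ is positive. If the lines spanned by two long vectors meet at an angle $\alpha\le\pi/2$, then

$$2\ge\|b_i\|^2+\|b_j\|^2+2\|b_i\|\|b_j\|\cos\alpha\ge1+\beta_i+\beta_j+\cos\alpha .$$

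Thus $\beta_i+\beta_j\le1-\cos\alpha\le2\alpha/\pi$.

If there are at least two long vectors, order their lines cyclically. The gaps sum to $\pi$, so the positive $\beta_i$ sum to at most $1$. This also holds when at most one vector is long, since $\|b_i\|\le1$. Therefore $\sum\|b_i\|^2\le n/2+1$, and the first inequality in (2.2) gives (ii). ∎

For a subspace $S$ with orthogonal projector $P$, define

$$\theta(S)=\max_{i\ne j}\frac{\|P(y_i-y_j)\|}{\|y_i-y_j\|}.$$

**LEMMA 2.3.** *Let $1\le d\le n$ and $m=\lfloor n/d\rfloor$. In each case below, some subspace of dimension $d$ satisfies the stated bound:*

(i) *$\theta^2\le1/m$ for forward differences, and $\theta^2\le2/m$ for central differences;*

(ii) *$\theta^2\le2\log(dN^2)/m$ for any rule with $N$ points;*

(iii) *$\theta<1$ for any rule, if $d<n$.*

*Proof.* Choose $d$ disjoint blocks of $m$ coordinates. For (i), let $S$ be spanned by their indicator vectors. Then $\|Pe_i\|^2\le1/m$, $\|P(e_i-e_j)\|^2\le2/m$ and $\|P(e_i+e_j)\|^2\le4/m$, which gives both bounds.

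For (ii), give the entries of these indicator vectors independent random signs $\sigma_l$. For a vector $v$ and a block $B$, Hoeffding's inequality gives $|\sum_{l\in B}\sigma_lv_l|\le\lambda\|v_B\|$ except with probability at most $2e^{-\lambda^2/2}$. Take $\lambda^2=2\log(dN^2)$. Then some choice of signs works for all blocks and all differences $v=y_i-y_j$, and $\|Pv\|^2\le\lambda^2\|v\|^2/m$.

For (iii), take $S$ inside a hyperplane that contains none of the differences. ∎

## 3. A Liapunov Function for the Continuous Analogue.

In this section and the next, $G\colon R^n\to R^n$ is any $C^1$ map satisfying

$$\|G'(x)\|\le\Lambda,\qquad \operatorname{tr}(PG'(x))\ge\gamma>0 \tag{3.1}$$

for all $x$ and all orthogonal projectors $P$ of rank two. Such a map need not be monotone or a gradient, and it may have many zeros.

**THEOREM 3.1.** *Under (3.1), there are a $C^1$ function $U$ and continuous skew-symmetric matrices $A(x)$ such that*

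$$\nabla U(x)=(I+A(x))G(x),\qquad \|A(x)\|\le2\Lambda/\gamma. \tag{3.2}$$

*In particular, $dU/ds=-\|G\|^2$ along solutions of (1.2).*

*Proof.* Let $\Phi_s$ be the flow of (1.2). Write $M_s=\Phi_s'(x)$, $G_s=G(\Phi_s(x))$, $J_s=G'(\Phi_s(x))$ and $K_s=J_s-J_s^T$. Then $dM_s/ds=-J_sM_s$ and $G_s=M_sG(x)$.

Let $|v\wedge w|$ denote the area of the parallelogram spanned by $v$ and $w$. For independent $v,w$, the logarithmic derivative of $|M_sv\wedge M_sw|$ is $-\operatorname{tr}(P_sJ_s)$, where $P_s$ projects onto the span of $M_sv$ and $M_sw$. A skew-symmetric matrix $K$ satisfies $|v^TKw|\le\|K\|\,|v\wedge w|$. Consequently,

$$\|M_s^TK_sM_s\|\le2\Lambda e^{-\gamma s}. \tag{3.3}$$

The matrices $A_T=-\int_0^TM_s^TK_sM_s\,ds$ therefore converge, uniformly in $x$, to continuous skew-symmetric matrices $A$ of norm at most $2\Lambda/\gamma$.

It remains to show that $(I+A)G$ is a gradient. Put $U_T(x)=\int_0^T\|G_s\|^2ds$, so that $\nabla U_T=2\int_0^TM_s^TJ_s^TG_s\,ds$. We have

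$$\frac d{ds}(M_s^TG_s)=-M_s^T(J_s^T+J_s)G_s=-2M_s^TJ_s^TG_s-M_s^TK_sM_sG(x).$$

Integrating from $0$ to $T$ gives

$$(I+A_T)G=\nabla U_T+M_T^TG_T. \tag{3.4}$$

Take the line integral of (3.4) around the boundary of a triangle $D$. The gradient contributes nothing. The last term contributes the circulation of $G$ around $\Phi_T(\partial D)$. By Stokes' theorem and (3.3), this is at most $2\Lambda e^{-\gamma T}\operatorname{area}(D)$ in absolute value. (Stokes' theorem applies to the $C^1$ map $\Phi_T$ by smooth approximation.)

Letting $T\to\infty$, we find that the continuous field $(I+A)G$ has zero circulation around every triangle. Hence it is the gradient of a $C^1$ function $U$. ∎

## 4. Euler's Method for the Continuous Analogue.

We have no modulus of continuity for $A$. Skew symmetry makes one unnecessary.

**THEOREM 4.1.** *Assume (3.1), and let the steps in (1.1) satisfy*

$$t_k\le\bar t=\frac{\gamma}{\Lambda(\gamma+2\Lambda)}. \tag{4.1}$$

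*Then*

$$U(x_{k+1})\le U(x_k)-\tfrac12t_k\|G(x_k)\|^2. \tag{4.2}$$

*If $\{x_k\}$ is bounded, it converges to a zero of $G$.*

*Proof.* Put $g_k=G(x_k)$ and $y=x_k-\tau g_k$. Since $g_k^TA(y)g_k=0$,

$$g_k\cdot\nabla U(y)=\|g_k\|^2+g_k^T(I+A(y))(G(y)-g_k)\ge(1-\tau/\bar t\,)\|g_k\|^2 .$$

Integration over $0\le\tau\le t_k$ proves (4.2).

Now suppose that the iterates are bounded. Then $\sum t_k\|g_k\|^2<\infty$. Since $\Lambda t_k\le1$, successive values of $\|g_k\|^2$ differ by at most $3\Lambda t_k\|g_k\|^2$. Thus $\|g_k\|$ converges, and its limit is zero because $\sum t_k=\infty$. In particular $x_{k+1}-x_k\to0$. The set $Z$ of limit points is therefore a compact connected set of zeros of $G$.

Suppose that $Z$ has more than one point, and take $p\in Z$. This zero is not isolated, so $G'(p)v=0$ for some unit vector $v$. Let $Q=I-vv^T$. Applying (3.1) to planes containing $v$ gives $w^TG'(p)w\ge\gamma\|w\|^2$ for all $w\perp v$.

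Put $C=4\Lambda/(3\gamma)$. On a small closed ball $B$ about $p$,

$$w^TG'(x)w\ge\tfrac34\gamma\|w\|^2\quad(w\perp v),\qquad \|G'(x)v\|\le\frac{\gamma}{4C}. \tag{4.3}$$

By the implicit function theorem, we may also assume that the solutions of $QG=0$ in $B$ lie on a curve parametrized by $v\cdot x$. The component of $p$ in $Z\cap B$ has more than one point, since $Z$ is a nondegenerate continuum. So $Z$ contains an arc of this curve.

Choose a point $q$ interior to the arc and to $B$. For each $x$ near $q$, there is a zero $\hat x$ on the arc with $x-\hat x\perp v$. By (4.3), $\|QG(x)\|\ge\frac34\gamma\|x-\hat x\|$, while $\|G(x)\|\le\Lambda\|x-\hat x\|$. Hence

$$\|G(x)\|\le C\|QG(x)\|\qquad\text{near }q. \tag{4.4}$$

Let $w_k=Qg_k$, and let $\bar J_k$ be the mean of $G'$ on the segment from $x_k$ to $x_{k+1}$. Then

$$w_{k+1}=(I-t_kQ\bar J_k)w_k-t_k(v\cdot g_k)Q\bar J_kv.$$

Suppose $x_k$ is near $q$, so that this segment lies in $B$. By (4.3) and $t_k\le\gamma/(2\Lambda^2)$, the first term has norm at most $(1-\gamma t_k/2)\|w_k\|$. By (4.3) and (4.4), the second has norm at most $\gamma t_k\|w_k\|/4$. It follows that

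$$\|x_{k+1}-x_k\|\le Ct_k\|w_k\|\le\frac{4C}{\gamma}\big(\|w_k\|-\|w_{k+1}\|\big).$$

Once an iterate $x_j$ is close enough to $q$, the remaining path therefore stays near $q$ and has length at most $4C\|g_j\|/\gamma$. The sequence then converges, contrary to the assumption on $Z$. ∎

## 5. Difference Gradients with Prescribed Dynamics.

We need the extension theorem of Wells [14] and Le Gruyer [8]. Let $\psi$ and $g$ be a scalar and a vector function on a subset of $R^n$, and let $r'>0$. Suppose that, for all $x,y$ in that subset,

$$\psi(y)-\psi(x)\le\frac{(g(x)+g(y))\cdot(y-x)}2+\frac{r'}4\|y-x\|^2-\frac{\|g(y)-g(x)\|^2}{4r'}. \tag{5.1}$$

Then $\psi$ extends to a function on $R^n$ whose gradient is $r'$-Lipschitz and agrees with $g$ on the subset.

**THEOREM 5.1.** *Fix a consistent difference rule and a subspace $S$ with $\theta(S)<\rho$. There is a $\delta>0$ with the following property. For every $C^\infty$ field $V\colon S\to S$ and every sufficiently small $\epsilon>0$, some $C^\infty$ function $f\in\mathcal F(\mu,L)$ satisfies*

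$$G_f(\xi+z)=\epsilon V(\xi/\delta)+cz\qquad(\xi\in S,\ z\perp S,\ \|\xi\|,\|z\|\le\delta). \tag{5.2}$$

*Proof.* Let $P$ project onto $S$, and choose $r'$ with $c\,\theta(S)<r'<r$. The tangent plane to $-\frac c2\|Px\|^2$ at $y_j$ is

$$\ell_j(x)=\tfrac c2\|Py_j\|^2-c\,Py_j\cdot x.$$

Prescribe $\psi=\ell_j$ and $g=\nabla\ell_j$ on the ball of radius $4\delta$ about $y_j$.

Within one ball, (5.1) holds because $\psi$ is affine. For two distinct centers, the left side of (5.1) equals the first term on the right, since the data come from a quadratic. Moreover,

$$\|g(y_i)-g(y_j)\|=c\|P(y_i-y_j)\|<r'\|y_i-y_j\|.$$

So (5.1) is strict for distinct centers. For small $\delta$, the balls are disjoint and (5.1) holds on their union.

Extend $\psi$, and convolve it with a radial mollifier supported in the ball of radius $\delta$. The result $\psi_0$ is $C^\infty$, has an $r'$-Lipschitz gradient, and equals $\ell_j$ within distance $3\delta$ of $y_j$.

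Let $\chi$ be a smooth function equal to $1$ for $\|x\|\le2\delta$ and to $0$ for $\|x\|\ge3\delta$. Define

$$f(x)=\tfrac c2\|x\|^2+\psi_0(x)-b\cdot x+\epsilon\sum_j\chi(x-y_j)\;y_j\cdot V\big(P(x-y_j)/\delta\big),$$

with $b$ still to be chosen. For small $\epsilon$ the last term has Hessian of norm at most $r-r'$, so $f\in\mathcal F(\mu,L)$. For $x=\xi+z$ as in (5.2),

$$f(x+y_j)=\big[\tfrac c2\|x\|^2-b\cdot x\big]+\tfrac c2\|(I-P)y_j\|^2+\big[cz+\epsilon V(\xi/\delta)-b\big]\cdot y_j.$$

Take $b=\Gamma\big((\frac c2\|(I-P)y_j\|^2)_j\big)$ and apply (2.1). ∎

In this region the flow contracts toward $S$, and along $S$ it is a rescaled copy of the flow of $-V$. For forward differences, Lemma 2.3 allows dimension $d$ whenever $\lfloor n/d\rfloor\rho^2>1$. For example, the Lorenz system occurs once $\lfloor n/3\rfloor\rho^2>1$.

When $d$ divides $n$, this condition is sharp apart from equality. Indeed, if $n\rho^2<d$, then (2.2) forces every field in (5.2) to have positive divergence.

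The preceding construction is local and depends on the increment. For forward differences, both restrictions can be removed at the cost of a constant. Write $\hat x_h=-\frac h2(1,\dots,1)^T$.

**THEOREM 5.2.** *Let $V(\xi)=\xi+w(\xi)$, where $w\colon R^d\to R^d$ is $C^\infty$ and vanishes for $\|\xi\|\ge R$. There is a constant $C_V$, depending only on $d$, $R$ and a bound for the $C^2$ norm of $w$, such that the following holds if $n\rho^2\ge C_V$.*

*There are a function $f\in\mathcal F(\mu,L)$ with minimizer $0$, and a multiple $E\colon R^d\to R^n$ of a linear isometry with $\|E\|\ge\rho\sqrt n/C_V$, such that for every $h>0$:*

(i) *$\Delta f(\hat x_h+hE\xi,h)=ch\,EV(\xi)$ for all $\xi\in R^d$;*

(ii) *for every $x_0$ and all steps $t_k\le1/L$, the distance from the forward-difference iterate $x_k$ to $\hat x_h+\operatorname{range}E$ is $O(\exp(-\mu\sum_{j<k}t_j))$.*

*Proof.* Put $m=\lfloor n/(2d)\rfloor$. Choose disjoint blocks $B(a,\sigma)$ of $m$ coordinates, for $1\le a\le d$ and $\sigma=\pm1$. We shall arrange that $m\ge2$ and choose $\eta$ with $\eta\sqrt{2m}\ge1$.

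Let $E\xi$ equal $\eta\sigma\xi_a$ on $B(a,\sigma)$ and zero outside the blocks. Thus $\|E\|=\eta\sqrt{2m}$. Write $\bar x_B$ for the mean of $x$ on $B$, and set

$$z_B=(x_i-\bar x_B)_{i\in B},\qquad \lambda_B=\frac{\|z_B\|}{\sqrt{1-1/m}},\qquad u_a=\frac{\bar x_{B(a,1)}-\bar x_{B(a,-1)}}{2\eta}.$$

The linear map $x\mapsto u(x)$ has norm at most $1$, and $u(E\xi)=\xi$. Put $\omega=1/(2\eta m)\le1$. For $B=B(a,\sigma)$, define

$$q_B(u,\lambda)=\lambda^2w_a(u/\lambda-\sigma\omega e_a)\quad(\lambda>0),\qquad q_B(u,0)=0,$$

and let

$$f(x)=\tfrac c2\|x\|^2+c\eta\sum_{B=B(a,\sigma)}\sigma\,q_B\big(u(x),\lambda_B(x)\big). \tag{5.3}$$

*Membership in the class.* The function $q_B$ is homogeneous of degree two and vanishes unless $\|u\|\le(R+1)\lambda$. Its derivatives of order $j$ are therefore $O(\lambda^{2-j})$. Where $\lambda_B>0$, the derivatives of order $j$ of $\lambda_B(x)$ are $O(\lambda_B^{1-j})$. The chain rule gives

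$$\big\|D^j[q_B(u(x),\lambda_B(x))]\big\|\le C\lambda_B^{2-j}, \tag{5.4}$$

where $C$ depends only on $j$, $d$, $R$ and the $C^j$ norm of $w$.

Each summand in (5.3) is thus $C^1$, with zero gradient on the subspace $\lambda_B=0$. Its gradient is Lipschitz, because a segment either lies in that subspace or meets it at most once. Hence $f\in\mathcal F(\mu,L)$ whenever $\eta\le\rho/C_1$, for a constant $C_1$ with the same dependence as $C_V$. Also $\nabla f(0)=0$. Take $\eta=\rho/C_1$. If $C_V$ is large enough, the requirements on $m$, $\eta$ and $\|E\|$ all hold.

*Proof of (i).* Let $T$ be the subspace of vectors that are constant on each block. Suppose $x\in T$ and $i\in B=B(a,\sigma)$. At $x+he_i$ we have $\lambda_B=h$, all other $\lambda$'s vanish, and $u=u(x)+\sigma\omega he_a$. Therefore

$$\Delta f(x,h)=c(x-\hat x_h)+ch\,Ew\big(u(x)/h\big)\qquad(x\in T). \tag{5.5}$$

Since $u(\hat x_h)=0$, this proves (i).

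*Proof of (ii).* Let $x$ be arbitrary and $i,j\in B$. The points $x+he_i$ and $x+he_j$ differ only in $z_B$, and their values of $\|z_B\|^2$ differ by $2h(x_i-x_j)$. With the other components fixed, $f$ is a function of $s=\|z_B\|$ alone. Its derivative lies between $\mu s$ and $Ls$, because $f\in\mathcal F(\mu,L)$ and $f$ is even in $z_B$. It follows that

$$\Delta f(x,h)_i-\Delta f(x,h)_j=\beta\,(x_i-x_j)\quad\text{for some }\beta\in[\mu,L]. \tag{5.6}$$

Hence $\operatorname{dist}(x_k,T)\le C'\pi_k$, where $\pi_k=\prod_{j<k}(1-\mu t_j)$.

Let $p_k$ be the projection of $x_k-\hat x_h$ onto $T\cap(\operatorname{range}E)^\perp$. By (5.5) and the Lipschitz continuity of $\Delta f$,

$$\|p_{k+1}\|\le(1-ct_k)\|p_k\|+C''t_k\pi_k.$$

Induction gives $\|p_k\|\le\max\{\|p_0\|,\,C''/(c-\mu)\}\,\pi_k$, which completes the proof. ∎

## 6. Application to Particular Methods.

### 6.1. Steepest Descent.

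For $f\in\mathcal F(\mu,L)$, both coordinate rules satisfy $\|G-\nabla f\|\le Lh\sqrt n/2$. If $t_k\le1/L$, then

$$\|x_{k+1}-x^*\|\le(1-\mu t_k)\|x_k-x^*\|+t_kLh\sqrt n/2.$$

The iterates therefore stay within $R_0=\max\{\|x_0-x^*\|,\ \kappa h\sqrt n/2\}$ of $x^*$, and

$$\limsup_{k\to\infty}\|x_k-x^*\|\le\kappa h\sqrt n/2. \tag{6.1}$$

This is the form that the Boggs-Dennis estimate takes for our class. For fixed $\kappa$ and $V$, the motion in Theorem 5.2 has length scale $h\|E\|$, which is a fixed fraction of the radius in (6.1).

**THEOREM 6.1.** *Consider (1.1) with forward or central differences and any fixed $h>0$.*

(a) *Let $f\in\mathcal F(\mu,L)$, and assume one of the following:*

- *the differences are forward and $n\rho^2<2$;*
- *the differences are central and $(n+2)\rho^2<4$;*
- *$f''$ is $M$-Lipschitz and $Mh\sqrt n<2\sqrt2\,\mu$.*

*Take $\Lambda=c+r\sqrt n$, the corresponding $\gamma$ from Lemma 2.2, and steps satisfying (4.1). Then, from every $x_0$, the iterates converge to a zero of $G$, and*

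$$\sum_kt_k\|G(x_k)\|^2\le8(1+2\Lambda/\gamma)LR_0^2. \tag{6.2}$$

(b) *Assume $\lfloor n/2\rfloor\rho^2>1$ for forward differences, or $\lfloor n/2\rfloor\rho^2>2$ for central differences. Then there are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ and a nonempty open set of starting points with the following property. For all steps $t_k\le2/c$, the iterates have no limit and $\inf_k\|G(x_k)\|>0$.*

*Proof.* (a) In each case $\gamma>0$ and $\bar t\le1/\Lambda\le1/L$. The iterates are bounded, so Theorem 4.1 applies. On the ball of radius $R_0$ about $x^*$ we have $\|G\|\le2LR_0$. By (3.2), $U$ varies there by at most $4(1+2\Lambda/\gamma)LR_0^2$. Summing (4.2) gives (6.2).

(b) Lemma 2.3 provides a plane $S$ with $\theta(S)<\rho$. Apply Theorem 5.1, with $\epsilon\le c\delta/8$, to

$$V_0(\xi)=(\|\xi\|^2-\tfrac14)\xi+\xi^\perp, \tag{6.3}$$

where $\xi^\perp$ is $\xi$ rotated through a right angle. Start at $\xi_0+z_0$ with $0<\|\xi_0\|<\delta$ and $\|z_0\|<\delta$.

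A step multiplies $z$ by $1-ct_k\in[-1,1]$. It multiplies $s=\|\xi/\delta\|^2$ by

$$\big(1-\tau(s-\tfrac14)\big)^2+\tau^2,\qquad \tau=t_k\epsilon/\delta\le\tfrac14.$$

For $s\le1$, this factor lies in $[\frac12,\frac43]$. It is at least $1$ when $s\le\frac14$, and at most $1$ when $s\ge\frac34$. Hence $\min\{s_0,\frac18\}\le s_k\le1$ for all $k$.

The iterates thus remain in the region where (5.2) holds, and $\|G(x_k)\|\ge\epsilon\sqrt{s_k}$ is bounded away from zero. Since $\sum t_k=\infty$, a limit would have to be a zero of $G$. So there is no limit. ∎

With a constant step, (6.2) shows that the test $\|G(x_k)\|\le\epsilon$ is met within $O(\epsilon^{-2})$ iterations. When $n=2$, part (a) covers every condition number. The next result shows that no fixed rule does so in higher dimensions.

**THEOREM 6.2.** *The conclusion of Theorem 6.1(b) holds for every consistent rule with*

$$N<2^{-1/2}\exp\big(\rho^2\lfloor n/2\rfloor/4\big).$$

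*If $n\ge3$, it also holds for any given consistent rule once $\kappa$ is large enough.*

*Proof.* Parts (ii) and (iii) of Lemma 2.3, respectively, give a plane with $\theta(S)<\rho$. The proof of Theorem 6.1(b) used nothing else about the rule. ∎

By contrast, the average of difference estimates over all directions on a sphere is the exact gradient of a smoothed function [6], which again belongs to $\mathcal F(\mu,L)$. Descent along it converges for small steps. For fixed $\kappa>1$ and large $n$, Theorem 6.2 says that no consistent quadrature of subexponential size retains this property.

We next ask how far reducing $h$ helps.

**THEOREM 6.3.** *There is an absolute constant $C$ for which the following statements hold for forward differences. In both, the steps form any prescribed sequence with $t_k\le\mu/(2\Lambda^2)$, where $\Lambda=c+r\sqrt n$.*

(a) *If $n\rho^2\ge C$, there is one $f\in\mathcal F(\mu,L)$ such that, for every $h>0$, the iterates have no limit for almost every $x_0$.*

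(b) *Let $L=3\mu$, $n\ge C$ and $Mh\sqrt n\ge C\mu$. There is a $C^\infty$ function $f\in\mathcal F(\mu,L)$ with $M$-Lipschitz Hessian such that, for this $h$, the iterates have no limit for almost every $x_0$.*

*Proof.* (a) Let $V$ rotate $\xi\in R^2$ through an angle that depends smoothly on $\|\xi\|$, equals $\pi$ for $\|\xi\|\le1$, and vanishes for $\|\xi\|\ge2$. Take $f$ from Theorem 5.2. Every zero of $G=\Delta f(\cdot,h)$ is a fixed point of the iteration. By parts (i) and (ii) of that theorem, $\hat x_h$ is the only zero, and hence the only possible limit.

Let $J=G'(\hat x_h)$, and let $P$ project onto $S=\operatorname{range}E$. By (5.5), $J=-cI$ on $S$ and $J=cI$ on $T\cap S^\perp$. The matrix $J$ commutes with permutations within the blocks, so it preserves $T^\perp$. By (5.6), $v^TJv\ge\mu\|v\|^2$ on $T^\perp$. Therefore

$$v^T(I-2P)Jv\ge\mu\|v\|^2\qquad(v\in R^n).$$

Choose a ball about $\hat x_h$ on which $\|G'-J\|\le\mu/4$. Put $\Xi(v)=\|Pv\|^2-\|(I-P)v\|^2$. If two orbits stay in the ball from step $j$ onward, their difference $v_k$ satisfies

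$$\Xi(v_{k+1})\ge\Xi(v_k)+\big(\tfrac32\mu t_k-\Lambda^2t_k^2\big)\|v_k\|^2\ge\Xi(v_k)+\mu t_k\|v_k\|^2.$$

If $\Xi(v_j)$ were positive, $\Xi(v_k)$ would grow without bound. So $\Xi(v_j)\le0$.

The possible positions at step $j$ of such orbits thus form a Lipschitz graph over a subset of $S^\perp$, which is a null set. Each map $x\mapsto x-t_kG(x)$ has a Lipschitz inverse, because $t_k\Lambda\le\frac12$. The corresponding starting points therefore also form a null set. Taking the union over $j$ proves (a).

(b) Use the same $V$. In (5.3), take $\eta=(2m)^{-1/2}$ and multiply each $q_B$ by $\chi(\lambda/h)$, where $\chi$ is smooth, supported in $(\frac12,2)$, and $\chi(1)=1$. The resulting $f$ is $C^\infty$, and (5.4) still holds.

Hence $f\in\mathcal F(\mu,3\mu)$ for large $n$. The case $j=3$ of (5.4) bounds $\|f'''\|$ by an absolute constant times $\mu/(h\sqrt n)$. Formulas (5.5) and (5.6) remain valid for this $h$, so the proof of (a) applies. ∎

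### 6.2. The Stopping Test.

One might try to reach a zero of the difference gradient by some other method. We show that this is hard in general.

We use a theorem of Hirsch, Papadimitriou and Vavasis [7]. For each $d\ge3$ there are $M_d,c_d>0$ with the following property. Any deterministic algorithm that finds $\xi$ with $\|g(\xi)-\xi\|\le\delta$, for every $M_d$-Lipschitz map $g$ of $[0,1]^d$ into itself, needs at least $c_d\delta^{-(d-2)}$ evaluations of $g$ in the worst case, for all small $\delta$.

**THEOREM 6.4.** *For each $d\ge3$ there is a constant $C_d$ such that the following holds. Fix $h$, $\mu$, $L$ and $n$ with $n\rho^2\ge C_d$. Any deterministic algorithm that finds $x$ with $\|\Delta f(x,h)\|\le\epsilon$ for every $f\in\mathcal F(\mu,L)$ needs $\Omega(\epsilon^{-(d-2)/2})$ evaluations of $f$ in the worst case, as $\epsilon\to0$. This is so even if the minimizer is known to be $0$.*

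*Proof.* Given $g$ and a small $\delta>0$, let $\Pi$ be the projection onto the cube. Choose a smooth compactly supported $\chi\ge0$ whose integer translates sum to $1$, and put

$$g_\delta(\xi)=\sum_{k\in\mathbb Z^d}\chi(\xi/\delta-k)\,g(\Pi(\delta k)).$$

This map takes values in the cube. Also $g_\delta-g\circ\Pi=O(\delta)$, $g_\delta'=O(1)$ and $g_\delta''=O(1/\delta)$, with constants depending only on $d$.

Let $\zeta\colon R^d\to[0,1]$ be smooth, equal to $0$ for $\|\xi\|\le2\sqrt d$ and to $1$ for $\|\xi\|\ge3\sqrt d$. Set

$$V(\xi)=\zeta(\xi)\,\xi+\delta\,(1-\zeta(\xi))\,(\xi-g_\delta(\xi)).$$

Theorem 5.2 applies with a constant depending only on $d$. By (5.3), each value of $f$ requires a number of values of $g$ bounded in terms of $d$.

Suppose $\|\Delta f(x,h)\|\le\epsilon$. By (5.6), $x$ is within $O(\epsilon)$ of $T$. Evaluate (5.5) at the projection of $x$ onto $T$ and apply the map $u$. This gives $\|V(\xi)\|\le C\epsilon$ for $\xi=u(x)/h$, with $C$ independent of $g$ and $\delta$. Choose $\delta^2=C\epsilon$.

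Wherever $\zeta>0$, we have $\xi\cdot V(\xi)\ge\delta\|\xi\|^2/2$, and so $\|V(\xi)\|>\delta^2$. Thus $\zeta(\xi)=0$ and $\|\xi-g_\delta(\xi)\|\le\delta$. It follows that $\|\Pi\xi-g(\Pi\xi)\|=O(\delta)$, and the cited bound applies. ∎

### 6.3. Levenberg-Marquardt.

For problem (B), let $\Delta F$ be the forward-difference Jacobian, fix $\nu>0$, and take

$$G=(\nu I+\Delta F^T\Delta F)^{-1}\Delta F^TF. \tag{6.4}$$

Theorem 5.3 of [4] treats this iteration when $F'$ has constant rank and $F'^TF$ has a positive definite derivative at $x^*$. If the constant rank is less than $n$, then $F$ is constant on a manifold of positive dimension through $x^*$, so the second hypothesis cannot hold. Without it, the iterates may drift along the solution set over distances that do not shrink with $h$.

**THEOREM 6.5.** *Let $V$ be a polynomial vector field on $R^d$, and let $n=4d$. There is a polynomial map $F\colon R^n\to R^n$ of constant rank $3d$ whose least squares solutions form a $d$-dimensional subspace $S$. For every $h>0$, this subspace is invariant under (1.1), (6.4). In linear coordinates $\xi$ on $S$, the iteration is*

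$$\xi_{k+1}=\xi_k-\frac{t_kh\,W_h(\xi_k)}{\nu+4h^2\|W_h(\xi_k)\|^2}, \tag{6.5}$$

*where $W_h(\xi)$ is polynomial in $(\xi,h)$ and $W_0=(1+\|V\|^2)V$.*

*For the field (6.3), all sufficiently small $h$, and sufficiently small steps, there is a nonempty open set of starting points whose iterates are bounded, approach $S$, and have no limit.*

*Proof.* Divide the coordinates into $d$ blocks of four. Let $\xi_a$ be the mean of block $a$. Let $z_{a1},z_{a2},z_{a3}$ be its inner products with $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. With $q=1+\|V(\xi)\|^2$, put

$$p_{a1}=(q+V_a)z_{a1},\qquad p_{a2}=(q-V_a)z_{a2},\qquad p_{a3}=z_{a3}.$$

Define

$$F=\Big(p,\ \ 1+\tfrac14\sum_a(p_{a1}^2-p_{a2}^2)\Big),$$

padded with zero components. Since $q>|V_a|$, the map $p$ is a submersion, and $F'$ has rank $3d$. Also $\|F\|^2\ge1+\frac12\|p\|^2$, with equality when $p=0$. The solution set is therefore $S=\{z=0\}$.

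Let $x\in S$. Increasing a coordinate of block $a$ by $h$ increases $\xi_a$ by $h/4$ and makes each $z_{al}$ equal to $\pm h$. The first $3d$ rows of $\Delta F$ are thus multiples of the sign vectors above, and are orthogonal to $S$. The next row is a vector $g\in S$ whose entries on block $a$ equal $hW_h(\xi)_a$, where

$$W_h(\xi)_a=(qV_a)(\xi+he_a/4).$$

Hence $\Delta F^TF=g$ and $\Delta F^T\Delta F\,g=\|g\|^2g$. So $G=g/(\nu+\|g\|^2)$, which is (6.5).

Now take $V=V_0$, and let $\mathcal A$ be the annulus $\frac14\le\|\xi\|\le1$. The field $G$ is smooth in $(x,h)$, including at $h=0$. Its $z$-component vanishes on $S$, so it has the form $H(x,h)z$ with $H$ smooth.

At $h=0$ and $z=0$, both $F'^TF'$ and the Hessian of $\frac12\|F\|^2$ vanish on $S$ and are positive diagonal in the coordinates $z$. Therefore $H$ is positive diagonal there. By compactness, for $\xi\in\mathcal A$ and small $h$, $z$ and $t_k$, each step multiplies $\|z\|$ by at most $1-\beta t_k$, for some $\beta>0$.

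If also $\|z\|\le h^2$, the $\xi$-component of $G$ is $(h/\nu)(qV_0+O(h))$. The field $-qV_0$ has no zero in $\mathcal A$ and points strictly into $\mathcal A$ on its boundary. For small $h$ and small steps, the compact set $\{\xi\in\mathcal A,\ \|z\|\le h^2\}$ is therefore invariant and contains no zero of $G$. Its interior is the required open set. ∎
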